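\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\MMD}{\operatorname{MMD}}

\title{Never losing to chance: all rules that use one training example from each class, and what they cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bleakley and Ramdas constructed classifiers that beat chance for every pair of distinct distributions after seeing one example from each. We prove a converse. We determine all such one-example rules that are never worse than chance, and show that the advantage of each is exactly an average of squared maximum mean discrepancies. This yields limits that apply to every rule with the guarantee. When the two classes are drawn independently from a population, one yes--no question is optimal up to a factor $2\pi$. For standard Gaussians in $\R^d$, the guarantee raises the mean separation needed for a constant advantage from order $d^{1/4}$ to order $d^{1/2}$. In dimension $d\ge2$, no deterministic rule invariant under rigid motions beats chance for all pairs. In dimension $d\ge4$, a rule that sees only the three $\ell_p$ distances can do so if and only if $p\le2$. A second example from each class removes both geometric obstructions.
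\end{abstract}

\section{Introduction}

What must a classifier look like if it is never worse than a coin? We answer this question when there is one training example per class. Let $X\sim P$ and $Z\sim Q$ be independent references in a measurable space $\Omega$. A fair coin selects one of the two unknown laws, and a target $Y$ is drawn from it independently of the references. A \emph{rule} is a measurable function $\psi:\Omega^3\to[0,1]$, where $\psi(X,Y,Z)$ is the probability of predicting $P$. Its accuracy is
\begin{equation}\label{eq:acc}
\Acc(\psi;P,Q)=\frac12+\frac12\iiint\psi(x,y,z)\,dP(x)\,d(P-Q)(y)\,dQ(z).
\end{equation}
We call $\psi$ \emph{safe} if its accuracy is at least $1/2$ for all $P,Q$. It \emph{beats chance} if the inequality is strict for all $P\ne Q$. Every rule that beats chance is safe.

Bleakley \cite{B} conjectured that the one-nearest-neighbor (1-NN) rule beats chance on the line and is optimal. Bleakley and Ramdas \cite{BR} showed that it is not even safe, and found two replacements. The first is randomized. For a positive semidefinite kernel $k$ with values in $[0,1]$, the rule $\frac12+\frac12(k(x,y)-k(y,z))$ has accuracy
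\begin{equation}\label{eq:BR}
\frac12+\frac14\MMD_k^2(P,Q),
\end{equation}
where $\MMD$ is the maximum mean discrepancy \cite{G}. The second is deterministic: it encodes the observations as real numbers and compares their order.

Both replacements have drawbacks, which are noted in \cite{BR}. The Gaussian kernel rule is less accurate than 1-NN for univariate Gaussians of equal variance, and the encoding ignores the geometry of the data. One would like to know whether a better construction avoids these drawbacks, and how accurate a safe rule can be. Such questions require a description of all safe rules.

Our main theorem gives one. To each safe rule there corresponds a family of conditionally positive semidefinite kernels $K_z$, indexed by a point $z$ that we call the \emph{anchor}, such that
\begin{equation}\label{eq:main}
\Acc(\psi;P,Q)=\frac12+\frac14\int\MMD_{K_z}^2(P,Q)\,dQ(z)
\end{equation}
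and
\begin{equation}\label{eq:cyc}
K_z(x,y)+K_x(y,z)+K_y(z,x)=0\qquad\text{for all }x,y,z.
\end{equation}
Conversely, every bounded measurable family of this kind comes from a safe rule, up to a scalar factor. Thus the form of \eqref{eq:BR} is forced. The only additional freedom is the anchor, and \eqref{eq:cyc} restricts that freedom severely. We draw four consequences.

\begin{enumerate}
\item If $P$ and $Q$ are sampled independently from a population of classes, the best average advantage of a safe rule lies between $V$ and $2\pi V$, where $V=\sup_A\operatorname{Var}P(A)$. Asking whether the points lie in one fixed set already achieves $V$, up to an arbitrarily small loss.
\item Safety is expensive. For standard Gaussians in $\R^d$ whose means are at least $L$ apart, the minimax advantage of safe rules has order $\min\{1,L^2/d\}$. In the range $d^{1/4}\ll L\ll d^{1/2}$, the accuracy of 1-NN tends to $1$, while the worst-case accuracy of every safe rule tends to $1/2$.
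\item A deterministic rule that beats chance on $\R^d$ can be invariant under translations and rotations only when $d=1$.
\item For $d\ne3$, some function of the three $\ell_p$ distances beats chance on $\R^d$ if and only if $p\le2$ or $d\le2$.
\end{enumerate}

Two of these statements have predecessors for a single kernel. Ramdas et al.\ \cite{RR} showed that the MMD of common kernels decays with the dimension under Gaussian mean shifts; the second statement shows that no safe rule escapes this decay. The fourth is a three-point version of a problem of Schoenberg \cite{S}. By work of Misiewicz \cite{M}, Koldobsky, Lisitsky and Zastavnyi \cite{Z}, surveyed in \cite{K}, every continuous positive definite function of the $\ell_p$ norm on $\R^d$ is constant when $p>2$ and $d\ge3$. Our proof borrows their use of a direction in which the norm has vanishing second derivative. Our kernels, however, depend on three distances, and need be neither continuous nor translation invariant for a fixed anchor.

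Section~\ref{sec:all} describes the safe rules. Section~\ref{sec:price} bounds their accuracy, and Section~\ref{sec:geo} treats rules that respect a geometry. The longer proofs are in the Appendix.

\section{All rules that never lose to chance}\label{sec:all}

\subsection{The kernels of a rule}

A finite signed measure in an argument of a bounded function denotes integration in that argument. For instance,
\[
K_\lambda(\mu,\nu)=\iiint K_z(x,y)\,d\mu(x)\,d\nu(y)\,d\lambda(z).
\]
A signed measure is \emph{balanced} if its total mass is zero. A bounded measurable symmetric kernel $k$ is \emph{conditionally positive semidefinite} (cpsd) if $k(\mu,\mu)\ge0$ for every balanced finite combination $\mu$ of point masses.

This inequality extends to all balanced $\mu$. Indeed, $\mu$ is a multiple of a difference of two probability measures. Apply the inequality to the difference of their empirical measures on $n$ independent points each, take expectations, and let $n\to\infty$. Hence $k$ is a semi-inner product on balanced measures, and $\MMD^2_k(P,Q)=k(P-Q,P-Q)$.

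Given any rule $\psi$, define its kernels by
\begin{equation}\label{eq:K}
K_z(x,y)=\tfrac12\bigl[\psi(x,y,z)+\psi(y,x,z)-\psi(z,y,x)-\psi(z,x,y)\bigr].
\end{equation}
They are symmetric in $(x,y)$ and satisfy $|K_z|\le1$. They also satisfy \eqref{eq:cyc}, because each of the six orderings of the points appears in the sum once with each sign.

\begin{theo}\label{th:all}
On any measurable space, a rule $\psi$ is safe if and only if
\begin{enumerate}
\item[(i)] $\psi(x,y,z)+\psi(z,y,x)$ does not depend on $y$, and
\item[(ii)] $K_z$ is cpsd for every $z$.
\end{enumerate}
The accuracy of a safe rule is given by \eqref{eq:main}. Conversely, every measurable family of cpsd kernels satisfying \eqref{eq:cyc} and $|K_z|\le3/4$ is the family of kernels of a safe rule.
\end{theo}

\begin{proof}
We first note that (i) implies
\begin{equation}\label{eq:anti}
\psi(\lambda,D,\nu)=-\psi(\nu,D,\lambda)
\qquad\text{and hence}\qquad
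K_z(D,D)=2\psi(D,D,z)
\end{equation}
for all balanced $D$ and all $\lambda,\nu$.

\emph{Necessity.} Let $M$ be a convex combination of finitely many point masses with positive weights, and let $D$ be a balanced combination of the same point masses. For small $t$ of either sign, $M+tD$ is a probability measure. Safety for the pair $(M+tD,M)$ reads
\[
t\,\psi(M,D,M)+t^2\,\psi(D,D,M)\ge0.
\]
Thus $\psi(M,D,M)=0$ and $\psi(D,D,M)\ge0$. By continuity, both remain true when some weights of $M$ vanish. In the equality, take $D=\delta_y-\delta_{y'}$ and let $M$ be $\delta_x$, $\delta_z$ and $(\delta_x+\delta_z)/2$ in turn. This gives (i). The inequality with $M=\delta_z$, together with \eqref{eq:anti}, gives (ii).

\emph{Sufficiency.} Let $P,Q$ be arbitrary and put $D=P-Q$. By \eqref{eq:anti}, $\psi(Q,D,Q)=0$. Therefore
\[
\psi(P,D,Q)=\psi(D,D,Q)=\tfrac12K_Q(D,D).
\]
Substitution in \eqref{eq:acc} gives \eqref{eq:main}, which is at least $1/2$ by (ii).

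\emph{The converse.} Given the family, put $\psi(x,y,z)=\frac12+\frac13\bigl(K_z(x,y)-K_x(y,z)\bigr)\in[0,1]$. Then $\psi(x,y,z)+\psi(z,y,x)=1$. The right-hand side of \eqref{eq:K} equals $\frac13\bigl(2K_z(x,y)-K_x(y,z)-K_y(z,x)\bigr)$, which is $K_z(x,y)$ by \eqref{eq:cyc}. So (i) and (ii) hold.
\end{proof}

For a safe rule and a balanced measure $\mu$, we write $\|\mu\|_z^2=K_z(\mu,\mu)$. If $\mu$ is a difference of two probability measures, then $\|\mu\|_z\le2$.

\subsection{Three examples}

For the kernel rule, $K_z(D,D)=k(D,D)$ does not depend on the anchor, and we recover \eqref{eq:BR}.

For the order rule of \cite{BR} on $\R$, write $I(x)=\mathbf 1_{\{x>z\}}$. On distinct points one finds $K_z(x,y)=3I(x)I(y)-I(x)-I(y)$. For atomless laws with distribution functions $F$ and $G$, this gives $\|P-Q\|_z^2=3(F(z)-G(z))^2$. The Cram\'er--von Mises identity of \cite{BR} is therefore another instance of \eqref{eq:main}.

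For 1-NN and $x,y\ne z$, the form $K_z(\delta_x-\delta_y,\delta_x-\delta_y)$ vanishes exactly when $xy$ is strictly the shortest side of the triangle. For a cpsd kernel this relation between $x$ and $y$ must be transitive. With $z=0$ on the line, it holds for $(2,3)$ and $(3,5)$ but fails for $(2,5)$. Hence 1-NN is already unsafe on $\{0,2,3,5\}$.

\begin{rem}
On a finite space, (i) and (ii) are linear and semidefinite constraints. The safe rule with the best average or worst-case accuracy over a given finite list of pairs is therefore the solution of a semidefinite program.
\end{rem}

\section{The best safe accuracy and the price of safety}\label{sec:price}

\subsection{One question is optimal up to a constant}

One-shot classifiers are commonly evaluated on classes sampled from a population \cite{V}. Let $P_1,\dots,P_n$ be laws with probability weights $w_1,\dots,w_n$, and let $M=\sum_iw_iP_i$. Define
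\[
\overline{\Acc}(\psi)=\sum_{i,j}w_iw_j\Acc(\psi;P_i,P_j),
\qquad
V=\sup_A\sum_iw_i\bigl(P_i(A)-M(A)\bigr)^2,
\]
where $A$ ranges over measurable sets. In this setting the anchor can be removed exactly.

\begin{theo}\label{th:opt}
For every safe rule, the single kernel $K_M$ satisfies
\begin{equation}\label{eq:epi}
\overline{\Acc}(\psi)=\frac12+\frac14\sum_{i,j}w_iw_j\MMD^2_{K_M}(P_i,P_j).
\end{equation}
Moreover,
\[
\frac12+V\le\sup_{\psi\ \mathrm{safe}}\overline{\Acc}(\psi)\le\frac12+2\pi V.
\]
\end{theo}

The proof uses a finite-dimensional feature map.

\begin{lem}\label{lem:feat}
Let $k$ be cpsd with $|k|\le1$, and let $\mu_1,\dots,\mu_n$ be balanced. There is a measurable map $\phi$ from $\Omega$ to a Euclidean space such that $|\phi|\le\sqrt2$ and $k(\mu_i,\mu_i)=|\int\phi\,d\mu_i|^2$ for every $i$.
\end{lem}

\begin{proof}
Take a $k$-orthonormal basis $(e_l)$ of the span of the $\mu_i$ modulo null vectors, and put $\phi(x)=(k(\delta_x,e_l))_l$. The required identities are Parseval's formula. By Bessel's inequality, $|\phi(x)-\phi(y)|^2\le k(\delta_x-\delta_y,\delta_x-\delta_y)\le4$. By Jung's theorem, a Euclidean set of diameter at most $2$ lies in a ball of radius $\sqrt2$. Subtracting its center does not change integrals against balanced measures.
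\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Integrating \eqref{eq:cyc} gives $K_Q(Q,Q)=0$ and $2K_Q(P,Q)=-K_P(Q,Q)$. Hence
\[
K_Q(P-Q,P-Q)=K_Q(P,P)+K_P(Q,Q).
\]
The average of the right-hand side over $(P,Q)=(P_i,P_j)$ is $2\sum_iw_iK_M(P_i,P_i)$. Since $K_M(M,M)=0$, formula \eqref{eq:main} yields
\begin{equation}\label{eq:var}
\overline{\Acc}(\psi)=\frac12+\frac12\sum_iw_iK_M(\mu_i,\mu_i),\qquad \mu_i=P_i-M.
\end{equation}
This is equivalent to \eqref{eq:epi}, because $\sum_iw_i\mu_i=0$.

For the upper bound we use the Gaussian argument behind the positive semidefinite Grothendieck inequality \cite{R}. Apply Lemma~\ref{lem:feat} to $K_M$, let $g$ be a standard Gaussian vector, and set
\[
s_g(x)=2^{-1/2}|\phi(x)|\operatorname{sgn}\langle g,\phi(x)\rangle\in[-1,1].
\]
Then $\E[g\,s_g(x)]=\phi(x)/\sqrt\pi$. Bessel's inequality for the coordinates of $g$ gives
\[
K_M(\mu_i,\mu_i)\le\pi\,\E\Bigl(\int s_g\,d\mu_i\Bigr)^2.
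\]
The function $(1+s_g)/2$ is an average of indicators of its level sets, so Jensen's inequality gives $\sum_iw_i(\int s_g\,d\mu_i)^2\le4V$. The upper bound now follows from \eqref{eq:var}.

For the lower bound, let $k(x,y)=1$ if $\mathbf 1_A(x)=\mathbf 1_A(y)$ and $k(x,y)=0$ otherwise, as in \cite{BR}. The corresponding rule is safe, with accuracy $\frac12+\frac12(P(A)-Q(A))^2$. Average over the pair and take the supremum over $A$.
\end{proof}

On a countably generated space, the supremum is the same over rules that beat chance. Indeed, any safe rule can be mixed with a small multiple of a rule from \cite{BR}.

\subsection{No safe rule matches 1-NN for Gaussian distributions}

Let $\mathcal G_{d,L}$ be the set of pairs $(\mathcal N(m,I_d),\mathcal N(m',I_d))$ with $|m-m'|\ge L$.

\begin{cor}\label{cor:gauss}
For every $d\ge1$ and $L>0$,
\[
\frac{1-e^{-L^2/(d+4)}}{2e^2}
\le\sup_{\psi\ \mathrm{safe}}\ \inf_{(P,Q)\in\mathcal G_{d,L}}\Acc(\psi;P,Q)-\frac12
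\le\frac{\pi L^2}{d}.
\]
In contrast, Euclidean 1-NN has error at most $(12d+8L^2)/L^4$ throughout $\mathcal G_{d,L}$.
\end{cor}

\begin{proof}
For $k(x,y)=\exp(-|x-y|^2/d)$, Gaussian integration gives
\[
\MMD_k^2(P,Q)=2(1+4/d)^{-d/2}\bigl(1-e^{-|m-m'|^2/(d+4)}\bigr).
\]
The lower bound follows from \eqref{eq:BR}.

For the upper bound we may assume that $a^2:=L^2/(2d)\le1$. Use the population $P_\xi=\mathcal N(a\xi,I_d)$, with $\xi$ uniform on $\{-1,1\}^d$, and draw $X$ from $P_\xi$. The variables $T_i=\E[\xi_i\mid X]=\tanh(aX_i)$ are independent and centered. Their common variance $\tau$ is at most $1$, and also at most $a^2(1+a^2)\le L^2/d$. For nonempty $S\subseteq\{1,\dots,d\}$, the Walsh coefficient of $\xi\mapsto P_\xi(A)$ at $S$ is
\[
c_S=\E\Bigl[\mathbf 1_A(X)\prod_{i\in S}T_i\Bigr].
\]
Bessel's inequality gives $\sum_{S\ne\emptyset}c_S^2\tau^{-|S|}\le\operatorname{Var}\mathbf 1_A(X)\le1/4$. Thus $V\le\tau/4$, and every safe rule has average advantage at most $\pi L^2/(2d)$. With probability at least $1/2$, two independent sign vectors differ in at least $d/2$ places, and the pair then belongs to $\mathcal G_{d,L}$. All advantages are nonnegative, so one of these pairs has advantage at most $\pi L^2/d$.

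Finally, put $\Delta=m'-m$. As shown in \cite{BR}, the accuracy of 1-NN is the probability that $\langle W,U\rangle>0$, for independent $W\sim\mathcal N(\Delta,2I_d)$ and $U\sim\mathcal N(\Delta,6I_d)$. This inner product has mean $|\Delta|^2$ and variance $12d+8|\Delta|^2$. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Well-separated clusters}

Outside Euclidean space, safety can make a rule nearly useless on problems where 1-NN makes no errors at all.

\begin{theo}\label{th:clusters}
Let $\Omega$ be $\ell_p$ with $4<p<\infty$, or $C([0,1])$ with the supremum norm. For every safe rule and all $R,\eta>0$, there are laws $P,Q$ whose supports have diameter at most $1$ and lie at distance at least $R$, such that $\Acc(\psi;P,Q)\le\frac12+\eta$.
\end{theo}

\noindent The proof, in Section~\ref{app:clusters}, uses \eqref{eq:cyc} to show that a perturbation nearly invisible from anchors in its own class is nearly invisible from every anchor. The statement is false for $p\le2$. There the kernel $\exp(-\|x-y\|_p^p/R^{p/2})$ gives accuracy tending to $1$ on all such pairs as $R\to\infty$.

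\begin{rem}
These costs are caused by the sample size. With three examples per class, one can try any rule on a held-out labeled problem and reverse its real prediction if the trial fails. Accuracy $\frac12+\gamma$ then becomes $\frac12+2\gamma^2$, which is never below chance and is close to $1$ when the original accuracy is.
\end{rem}

\section{Rules that respect the geometry}\label{sec:geo}

\subsection{Deterministic rules in Euclidean space}

Call a rule on $\R^d$ \emph{invariant} if it is unchanged when the same translation, or the same element of $SO(d)$, is applied to all three points. The Gaussian kernel rule is invariant. The order rule is invariant and deterministic when $d=1$. In higher dimension the two properties cannot be combined.

\begin{theo}\label{th:det}
Let $d\ge2$. If a safe invariant rule on $\R^d$ takes finitely many values, then its accuracy is exactly $1/2$ for all absolutely continuous $P,Q$. Consequently, a deterministic invariant rule that beats chance exists if and only if $d=1$.
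\end{theo}

\noindent The theorem also covers rules that toss a bounded number of fair coins. Its proof is in Section~\ref{app:det}. A finite-valued cpsd kernel is almost everywhere determined by a countable partition, and rotations force the cells to be radial. Identity \eqref{eq:cyc} then shows that such kernels carry no information.

\subsection{Rules that see only distances}

A \emph{distance rule} on a normed space is a rule that is a Borel function of $\|x-y\|$, $\|y-z\|$ and $\|x-z\|$. It may be randomized and discontinuous. Examples include 1-NN, radial kernel rules, and radial kernel rules whose bandwidth is chosen from the three distances.

\begin{theo}\label{th:dist}
Equip $\R^d$ with the $\ell_p$ norm, where $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] If $p\le2$ or $d\le2$, some distance rule beats chance.
\item[(b)] If $p>2$ and $d\ge4$, every safe distance rule has accuracy exactly $1/2$ for all absolutely continuous $P,Q$.
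\end{enumerate}
\end{theo}

\noindent Part (a) follows from \eqref{eq:BR} and classical facts; the new statement is (b). Both are proved in Section~\ref{app:dist}. By restriction to a four-dimensional subspace, no distance rule beats chance on $L^p([0,1])$ for $p>2$, or on $C([0,1])$.

\subsection{A second example suffices}

The last two theorems are sharp in the number of examples. Given independent $X_1,X_2\sim P$ and $Z_1,Z_2\sim Q$, let $B$ be the open ball with center $X_1$ and radius $\|Z_1-X_1\|$. Predict $Q$ if $\mathbf 1_B(Y)=\mathbf 1_B(Z_2)\ne\mathbf 1_B(X_2)$, and predict $P$ otherwise. This rule is deterministic and only compares distances. It combines the binary questions of \cite{BR} with random balls like those in the ball divergence of Pan et al.\ \cite{P}.

\begin{theo}\label{th:two}
On every finite-dimensional normed space, this rule has accuracy
\[
\tfrac12+\tfrac12\,\E\bigl(P(B)-Q(B)\bigr)^2,
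\]
which exceeds $1/2$ whenever $P\ne Q$.
\end{theo}

\begin{proof}
Condition on $B$, and write $s=P(B)$ and $t=Q(B)$. The accuracy is
\[
\tfrac12+\tfrac12\bigl[t(1-s)(t-s)+(1-t)s(s-t)\bigr]=\tfrac12+\tfrac12(s-t)^2.
\]

Suppose that $P(B)=Q(B)$ almost surely. For $P$-almost every $x$, the laws $F,G$ of the distance from $x$ under $P,Q$ then satisfy $F[0,u)=G[0,u)$ for $G$-almost every $u$. We claim that $F[0,r]\le G[0,r]$ for every $r$. This is clear if $G(r,\infty)=0$. Otherwise, for each $\eta>0$, the set of $u>r$ with $G(r,u)\le\eta$ has positive $G$-measure. Choosing $u$ in this set with $F[0,u)=G[0,u)$ gives $F[0,r]\le G[0,r]+\eta$.

Thus $Q$ dominates $P$ on all closed balls centered at $P$-almost every point. By the differentiation theorem for finite-dimensional normed spaces \cite[\S\S2.8--2.9]{F}, the absolutely continuous part of $Q$ with respect to $P$ has density at least $1$. Hence $Q\ge P$, and so $Q=P$.
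\end{proof}

\section{Conclusion}

With one example per class, never losing to chance is equivalent to a symmetry condition and a semidefinite condition. As a result, the binary questions of Bleakley and Ramdas are optimal up to a constant for independently sampled classes. The drawbacks of their constructions cannot be removed: no safe rule matches 1-NN on high-dimensional Gaussians, and no deterministic rule that beats chance respects the geometry of the plane.

We have not settled Theorem~\ref{th:dist} for $d=3$ and $p>2$, or Theorem~\ref{th:clusters} for $2<p\le4$. We do not claim that the constant $2\pi$ is optimal.

\appendix
\renewcommand\thesubsection{\thesection.\Roman{subsection}}
\section{Appendix}

\subsection{Separated clusters (from Section~\ref{sec:price})}\label{app:clusters}

\begin{proof}[Proof of Theorem~\ref{th:clusters}]
\emph{Step 1: Moving the anchor.} Let $N$ be a probability measure, and let $h$ have density $\rho$ with respect to $N$, where $\int\rho\,dN=0$ and $\int\rho^2\,dN=\sigma^2$. Put $a=K_N(h,h)$. For any $z$, identity \eqref{eq:cyc} and the Cauchy--Schwarz inequality give
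\begin{equation}\label{eq:move}
\|h\|_z^2-a=-2K_h(h,\delta_z-N)\le4\int|\rho(x)|\,\|h\|_x\,dN(x)\le4\sigma\sqrt a.
\end{equation}

\emph{Step 2: Shifting one coordinate.} Consider any safe rule on $\R^d$. For $m\in\mathbb Z^d$, let
\[
N_m=\mathcal N(m,I_d),\qquad h_{m,j}=N_{m+e_j}-N_m,\qquad a_{m,j}=K_{N_m}(h_{m,j},h_{m,j}).
\]
Under $N_m$, the densities $\rho_j=dh_{m,j}/dN_m$ are independent and centered, with variance $\sigma^2=e-1$. Lemma~\ref{lem:feat} for the kernel $K_{N_m}$ and Bessel's inequality give
\[
\sum_{j=1}^da_{m,j}=\sum_{j=1}^d\Bigl|\int\phi\,\rho_j\,dN_m\Bigr|^2\le2\sigma^2.
\]
In particular, \eqref{eq:move} gives $\|h_{m,j}\|_z^2\le6\sigma\sqrt{a_{m,j}}$ for all $z$. For an integer $L\ge1$, the triangle inequality yields
\[
\sup_z\|N_{m+Le_j}-N_m\|_z\le\sqrt{6\sigma}\sum_{i=0}^{L-1}a_{m+ie_j,j}^{1/4}.
\]
Choose $j$ uniformly, and independently choose $m$ uniformly from $\{1,\dots,T\}^d$. As $T\to\infty$, the total variation distance between the laws of $(m+ie_j,j)$ and $(m,j)$ tends to zero. By Jensen's inequality, each summand has mean at most $(2\sigma^2/d)^{1/4}+o(1)$. So, by \eqref{eq:main}, some $m,j$ satisfy
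\[
\Acc(\psi;N_m,N_{m+Le_j})\le\tfrac12+CL^2/\sqrt d
\]
with an absolute constant $C$.

\emph{Step 3: Truncation.} Let $r=(2d\,\E|g|^p)^{1/p}$ with $g\sim\mathcal N(0,1)$, and let $L=\lceil(2R+2)r\rceil$. Map $\R^d$ into $\ell_p$ by $x\mapsto x/(2r)$, and apply Step~2 to the rule induced on $\R^d$. Condition each of the two Gaussians on the $\ell_p$ ball of radius $r$ about its mean. By the law of large numbers, this changes the laws by $o(1)$ in total variation as $d\to\infty$, and so changes the accuracy by $o(1)$. The images have the required diameters and separation, and $L^2/\sqrt d=O(d^{2/p-1/2})\to0$.

The result for $C([0,1])$ follows because this space contains $\ell_5$ isometrically, by the Banach--Mazur theorem.
\end{proof}

\subsection{Finite-valued invariant rules (from Section~\ref{sec:geo})}\label{app:det}

Let $\mathcal T=\{(a,b,c):|b-c|<a<b+c\}$. Equip $\R^d$, $d\ge2$, with an $\ell_p$ norm, $1<p<\infty$, and consider the map
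\[
(x,y,z)\longmapsto(\|x-y\|,\|x-z\|,\|y-z\|)
\]
on noncollinear triples. Its image is $\mathcal T$, by strict convexity and the intermediate value theorem. It is a $C^1$ submersion, since the gradients of the norm at two nonparallel vectors are linearly independent. Hence a Borel subset of $\mathcal T$ is Lebesgue null if and only if its preimage is null.

\begin{lem}\label{lem:radial}
In this setting, suppose that a safe rule satisfies $K_z(x,y)=\kappa(\|x-z\|,\|y-z\|)$ for almost every triple, where $\kappa$ is bounded, Borel and symmetric. Then its accuracy is $1/2$ for all absolutely continuous $P,Q$.
\end{lem}

\begin{proof}
By \eqref{eq:cyc}, $\kappa(b,c)+\kappa(c,a)+\kappa(a,b)=0$ almost everywhere on $\mathcal T$. Apply the distributional derivative $\partial_b\partial_c$, which annihilates the last two terms. Since $\mathcal T$ is open and projects onto $(0,\infty)^2$, we obtain $\partial_b\partial_c\kappa=0$ on $(0,\infty)^2$. Thus $\kappa(b,c)=\alpha_1(b)+\alpha_2(c)$ almost everywhere. It follows that $K_z(P-Q,P-Q)=0$ for almost every $z$, and \eqref{eq:main} applies.
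\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Let $\gamma$ be the standard Gaussian measure on $\R^d$, and put
\[
G(x,y)=K_0(\delta_x-\delta_0,\delta_y-\delta_0).
\]
This kernel is positive semidefinite, invariant under simultaneous rotations, and takes values in a finite set $F$.

\emph{Step 1: A countable partition.} The integral operator of $G$ on $L^2(\gamma)$ is nonnegative. Its compression to the functions constant on the cells of a finite partition has trace at most $\sup|G|$. Refining the partitions and applying Fatou's lemma shows that the operator has finite trace. Its spectral decomposition therefore gives $\phi\in L^2(\gamma;\ell_2)$ with $G(x,y)=\langle\phi(x),\phi(y)\rangle$ almost everywhere.

Let $S\subseteq\ell_2$ be the support of the law of $\phi$. By continuity, $\langle s,s'\rangle\in F$ for all $s,s'\in S$, including $s=s'$. Hence only finitely many distances occur in $S$, so $S$ is discrete and countable. The cells $C_s=\phi^{-1}(s)$ have positive measure and partition $\R^d$ up to a null set.

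\emph{Step 2: The cells are rotation invariant.} Fix $O\in SO(d)$. We have $\langle\phi(Ox),\phi(Oy)\rangle=\langle\phi(x),\phi(y)\rangle$ almost everywhere. The same continuity argument, applied to the support of the law of $(\phi(x),\phi(Ox))$, shows that
\[
|\phi(Ox)-\phi(Oy)|=|\phi(x)-\phi(y)|
\]
for all $x,y$ outside a null set. So $O$ permutes the cells modulo null sets, and $\gamma(OC_s\cap C_s)\in\{0,\gamma(C_s)\}$. This quantity is continuous in $O$, and $SO(d)$ is connected. Therefore $OC_s=C_s$ modulo a null set for all $O$ and $s$.

\emph{Step 3: Conclusion.} The function $K_0(x,0)$ is rotation invariant. By Step~2, for all $O,O'\in SO(d)$ we have $K_0(Ox,O'y)=K_0(x,y)$ almost everywhere. Average over $O$ and $O'$. As $SO(d)$ acts transitively on spheres, $K_0(x,y)=\kappa(|x|,|y|)$ almost everywhere for a bounded symmetric Borel function $\kappa$. Translation invariance and Lemma~\ref{lem:radial} complete the proof.
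\end{proof}

\subsection{Distance rules (from Section~\ref{sec:geo})}\label{app:dist}

\begin{proof}[Proof of Theorem~\ref{th:dist}(a)]
If $p\le2$ or $d\le2$, the function $e^{-\|u\|}$ is positive definite \cite{H,S}. It is positive and integrable, so its spectral density is continuous and positive at the origin. The spectral measure of
\[
(1+\|u\|)^{-1}=\int_0^\infty e^{-t}e^{-t\|u\|}\,dt
\]
is a mixture of all dilates of that density, and thus has full support. The kernel $(1+\|x-y\|)^{-1}$ is therefore characteristic \cite{SG}, meaning that its MMD vanishes only when $P=Q$. Now apply \eqref{eq:BR}.
\end{proof}

For part (b), the following lemma takes the place of any continuity assumption on the rule.

\begin{lem}\label{lem:log}
Let $f$ be a bounded Borel function on $(0,\infty)$, and let $\eta$ be a balanced measure on $(0,\infty)$. Then $\liminf_{\varepsilon\downarrow0}\int f(\varepsilon t)\,d\eta(t)\le0$.
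\end{lem}

\begin{proof}
The average of the integral over $\log\varepsilon\in[-T,0]$ equals
\[
\int\Bigl[\frac1T\int_{-T}^0\bigl(f(e^st)-f(e^s)\bigr)\,ds\Bigr]d\eta(t).
\]
The bracket is bounded, and for each $t$ it tends to zero as $T\to\infty$. So the averages tend to zero, which excludes a positive lower limit.
\end{proof}

Fix a safe distance rule. Its kernels have the form
\[
K_z(x,y)=\Lambda(\|x-y\|;\|x-z\|,\|y-z\|)
\]
for a Borel function $\Lambda$ with $|\Lambda|\le1$, which we set to zero outside the possible side lengths. We work in the first four coordinates, with anchor $0$. Fix $b,c>0$ and put $f=\Lambda(\cdot\,;b,b)$. The aim is to show that $\Lambda(a;b,c)$ does not depend on $a$.

\begin{proof}[Proof of Theorem~\ref{th:dist}(b) for $2<p<\infty$]
Let $\Sigma$ be the part of the unit sphere of $\ell_p^3$ on which all coordinates are positive. It is a smooth surface containing $u_0=3^{-1/p}(1,1,1)$. Call a random point $U$ \emph{admissible} if it has a $C^1$ density on $\Sigma$ supported in a sufficiently small fixed neighborhood of $u_0$. Let $U'$ be an independent copy.

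\emph{Step 1: The law of $r=\|U-U'\|$.} We claim that $r$ has density $r\,g(r)$, where $g\in C^1[0,\infty)$ has compact support. Parametrize $\Sigma$ as a graph $s\mapsto(s,q(s))$, and let $\chi$ be the density of $U$ in this chart. Write the parameter of $U'$ as $s+\rho\theta$ in planar polar coordinates. Then
\[
r=\rho\,\|(\theta,e(\rho))\|,\qquad e(\rho)=\int_0^1\langle\nabla q(s+t\rho\theta),\theta\rangle\,dt.
\]
Since $p>2$, the norm is $C^2$ away from the origin. For small $\rho$, the map $\rho\mapsto r$ is therefore $C^2$ with derivative bounded below, uniformly in $(s,\theta)$. The measure $\chi(s+\rho\theta)\rho\,d\rho$ becomes
\[
r\cdot\chi(s+\rho(r)\theta)\,\frac{\rho'(r)}{\|(\theta,e(\rho(r)))\|}\,dr.
\]
The factor multiplying $r$ is $C^1$ in $r$, with uniform bounds. Integration against $\chi(s)\,ds\,d\theta$ proves the claim.

Consequently, $r^p$ has density $G(t)=c_0t^{2/p-1}+H(t)$ for $t>0$, where $c_0=g(0)/p\ge0$. The remainder satisfies $|H(t)|+t|H'(t)|\le Ct^{3/p-1}$ on $(0,1]$ and $|H'(t)|\le Ct^{2/p-2}$ on $[1,\infty)$. Extend all these functions by zero to $t\le0$. As $h\downarrow0$,
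\begin{equation}\label{eq:H}
\int|H(t)-H(t-h)|\,dt\le2\int_0^{2h}|H|+h\int_h^\infty|H'|
=O\bigl(h^{3/p}+h\log(1/h)\bigr)=o(h^{2/p}).
\end{equation}

\emph{Step 2: A direction that the kernel does not see.} For small $\varepsilon>0$, put
\[
\beta=(b^p-\varepsilon^p)^{1/p},\qquad X^\pm=(\beta U,\pm\varepsilon)\in\R^4.
\]
Both points have norm exactly $b$. Let $\mu_\varepsilon$ be the law of $X^+$ minus the law of $X^-$, and let $h=(2\varepsilon/\beta)^p$. Independent points with equal signs are at distance $\beta r$, and those with opposite signs are at distance $\beta(r^p+h)^{1/p}$. By \eqref{eq:H} and a change of variable,
\begin{align*}
\|\mu_\varepsilon\|_0^2
&=2\int_0^\infty f(\beta t^{1/p})\bigl[G(t)-G(t-h)\bigr]\,dt\\
&=2c_0h^{2/p}\int_0^\infty f(2\varepsilon t^{1/p})
\bigl[t^{2/p-1}-(t-1)^{2/p-1}\mathbf 1_{\{t>1\}}\bigr]\,dt+o(\varepsilon^2).
\end{align*}
Because $2/p<1$, the last bracket is integrable and has integral zero. Lemma~\ref{lem:log} and nonnegativity of the left-hand side give a sequence $\varepsilon\downarrow0$ along which $\|\mu_\varepsilon\|_0=o(\varepsilon)$. Also $K_0(\mu_\varepsilon,\delta_0)=0$, since $K_0(x,0)$ is constant on the sphere of radius $b$. Hence, along this sequence,
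\begin{equation}\label{eq:flat}
\sup_y|K_0(\mu_\varepsilon,\delta_y)|=\sup_y|K_0(\mu_\varepsilon,\delta_y-\delta_0)|\le2\|\mu_\varepsilon\|_0=o(\varepsilon).
\end{equation}

\emph{Step 3: Testing against a point off the hyperplane.} Fix $a\in(|b-c|,b+c)$, and let $x_0=(bu_0,0)$ and $w=(1,-1,0,1)$. In the plane spanned by $x_0$ and $w$, consider the points of norm $c$ with positive coefficient of $w$. They form an arc joining $(c/b)x_0$ to $-(c/b)x_0$. This arc contains a point $(v,\tau)\in\R^3\times\R$ at distance $a$ from $x_0$. Here $\tau>0$, and $v$ is not parallel to $u_0$.

The function $W(u)=\|bu-v\|^p$ is $C^2$. Its differential on $\Sigma$ is nonzero at $u_0$, because $bu_0-v$ is not parallel to $u_0$. So $W$ can serve as one coordinate of a $C^2$ chart. It follows that any smooth probability density $\omega$ supported close enough to $W(u_0)=a^p-\tau^p$ is the density of $W(U)$ for an admissible $U$.

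Apply Step~2 to this $U$. Put $\lambda=\beta/b$ and $y_\varepsilon=(\lambda v,\tau_\varepsilon)$, where $\tau_\varepsilon>0$ is chosen so that $\|y_\varepsilon\|=c$. Then $\lambda\to1$, $\tau_\varepsilon\to\tau$, and
\[
\|X^\pm-y_\varepsilon\|^p=\lambda^pW(U)+(\tau_\varepsilon\mp\varepsilon)^p.
\]
With $F(t)=\Lambda(t^{1/p};b,c)$, we therefore have
\[
K_0(\mu_\varepsilon,\delta_{y_\varepsilon})
=\int\frac{F(t)}{\lambda^p}\Bigl[\omega\Bigl(\frac{t-(\tau_\varepsilon-\varepsilon)^p}{\lambda^p}\Bigr)
-\omega\Bigl(\frac{t-(\tau_\varepsilon+\varepsilon)^p}{\lambda^p}\Bigr)\Bigr]dt.
\]
Divide by $\varepsilon$. Dominated convergence and \eqref{eq:flat} give
\[
2p\tau^{p-1}\int F(t)\,\omega'(t-\tau^p)\,dt=0.
\]
Thus the distributional derivative of $F$ vanishes near $a^p$. Since $a$ was arbitrary, $\Lambda(\cdot\,;b,c)$ is almost everywhere constant on $(|b-c|,b+c)$.

Let $\kappa(b,c)$ be its mean on that interval. By Fubini's theorem, $\Lambda(a;b,c)=\kappa(b,c)$ almost everywhere on $\mathcal T$. The hypothesis of Lemma~\ref{lem:radial} therefore holds on $\R^d$, and the result follows.
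\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dist}(b) for $p=\infty$]
Let $U,U'$ be independent and uniform on $[-\ell,\ell]^2$, where $0<\ell<b$. The distance $r=\|U-U'\|$ has density $c_0r+O(r^2)$ near zero, with $c_0>0$. For $v$ on the boundary of $[-b,b]^2$, let $\nu_v$ be the law of $(U,v)$. It is carried by the sphere of radius $b$. If $\|v-v'\|=\varepsilon$, then $\|\nu_v-\nu_{v'}\|_0^2$ equals
\[
N(\varepsilon):=2\E\bigl[f(r)-f(\max\{r,\varepsilon\})\bigr]
=2c_0\varepsilon^2\int_0^1\bigl(f(\varepsilon t)-f(\varepsilon)\bigr)t\,dt+O(\varepsilon^3).
\]
Hence $N(\varepsilon)=O(\varepsilon^2)$, and Lemma~\ref{lem:log} gives $N(\varepsilon)=o(\varepsilon^2)$ along a sequence. Any two points on the boundary of the square can be joined by at most $8b/\varepsilon$ steps of length $\varepsilon$ and at most five shorter steps. The triangle inequality therefore gives $\|\nu_v-\nu_{v'}\|_0=0$ for all $v,v'$.

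Pair this null vector with $\delta_y-\delta_0$, where $y=(0,0,c,0)$. By the Cauchy--Schwarz inequality,
\[
\E\,\Lambda\bigl(\max\{\|U\|,\|v-(c,0)\|\};b,c\bigr)
\]
does not depend on $v$. The distance $a=\|v-(c,0)\|$ takes every value in $[|b-c|,b+c]$, and the expectation equals $\Lambda(a;b,c)$ when $a\ge\ell$. Since $\ell$ is arbitrarily small, $\Lambda(a;b,c)$ has a common value $\kappa(b,c)$ for all positive $a$ in this interval.

The function $\kappa$ is symmetric. Identity \eqref{eq:cyc} for an equilateral triangle gives $\kappa(b,b)=0$. For a triangle with sides $b,b,c$, where $c\le b$, it then gives $\kappa(b,c)=0$. So $K_z(x,y)=0$ for all distinct $x,y,z\in\R^d$. By \eqref{eq:main}, the accuracy is $1/2$ for all atomless $P,Q$.
\end{proof}

\end{document}
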